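\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem*{alg}{Edge List Estimator}
\def\ve{\varepsilon}
\def\Pn{\mathbb{P}_n}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\cW{\mathcal{W}}
\allowdisplaybreaks

\begin{document}
\title{Beyond the Oracle Rate in Sparse Additive Hazards Regression With Truncated Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse estimators in the additive hazards model are usually judged against the oracle, which knows the $s$ active covariates and has error of order $\sqrt{s/n}$. Because hazards are nonnegative, however, the linear predictor has a finite lower endpoint, and the covariates themselves can be informative about the coefficients. We determine how much can be gained. We consider $p\ge n$ time-independent covariates, selected by an unknown eligibility rule from a Gaussian-smoothed sub-Gaussian population, and coefficient vectors with norm of order one. Suppose that a fraction at least of order $u^\alpha$ of the subjects lies within $u$ of the endpoint, and let $\rho_n=s\log(ep/s)/n\to0$. The minimax rate is then $n^{-1/2}+\rho_n^{1/\min(\alpha,2)}$, up to constants for $\alpha=1$ and $\alpha\ge2$, and up to $(\log n)^{3/2}$ in between. For the truncated normal design of Lin and Lv, with $s^2\log p=o(n)$ and bounded absolute row sums of the precision matrix, the signal threshold for exact selection is of order $\sqrt s\,(\log p)/n$ and is attained by linear programming. For general eligibility rules and polynomially growing $s\le\sqrt{p/2}$, statistical query algorithms with polynomially many queries cannot improve on the oracle rate, even when $\alpha=1$.
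\end{abstract}

\section{Introduction}

Studies that relate survival to genomic or financial measurements often record more covariates than subjects. When excess risk is the quantity of interest, a standard choice is the additive hazards model
\begin{equation}\label{eq:model}
\lambda(t\,|\,Z)=\lambda_0(t)+\beta_0^TZ,
\end{equation}
in which $\beta_0\in\mathbb{R}^p$ has at most $s$ nonzero entries. Lin and Lv (2013) combined the pseudoscore of Lin and Ying (1994) with concave penalties. They proved selection consistency for signals that, in the most favorable case, dominate $\sqrt{(\log p)/n}$. They also proved the oracle property: their estimator behaves like the pseudoscore estimator fitted to the active covariates alone.

Related work gives oracle inequalities for weighted Lasso estimators (Ga\"iffas and Guilloux 2012; Zhang et al.\ 2017) and weaker requirements for $L_0$ regularization (Zheng, Zhang, and Li 2022). Lu, Goeman, and Putter (2020) compute maximum likelihood estimators under the constraint that hazards be nonnegative. We know of no guarantee for the high-dimensional model that goes below the oracle error $\sqrt{s/n}$.

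A detail of Lin and Lv's simulations suggests that one might. Normal covariates would give negative hazards, so they conditioned them on $\beta_0^TZ>-1$. Some such restriction is unavoidable, since $\beta_0^TZ$ is bounded below in every instance of \eqref{eq:model}. The covariate cloud therefore has an edge perpendicular to $\beta_0$. It is not clear that this helps when the covariate law is unknown, because eligibility criteria may create many other edges that have nothing to do with survival.

We show that there cannot be many edges that are sharp enough to be seen. Their number is bounded independently of the dimension, so the covariates yield a short list of directions, and the survival times need only choose among them. For time-independent covariates satisfying the conditions of Section 3, we obtain three conclusions.
\begin{compactenum}[(i)]
\item If the linear predictor has positive density at its endpoint, the minimax rate is $n^{-1/2}+s\log(ep/s)/n$. For $s\log p=O(\sqrt n)$, the whole vector is estimated at the rate of a single parameter, and exact selection pays no factor $\log p$.
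\item A polynomial gain persists while the mass within $u$ of the endpoint is at least of order $u^\alpha$ with $\alpha<2$. It disappears at $\alpha=2$.
\item The gain is available in polynomial time for Lin and Lv's design. For general eligibility rules, it is not available to statistical query algorithms with polynomially many queries, in the range of dimensions stated in Theorem 4.
\end{compactenum}

The closest antecedents lie outside survival analysis. The rate $n^{-1/\alpha}$, the critical value $\alpha=2$, and linear programming estimators are familiar from regression with one-sided errors (Smith 1994). Yi and Neykov (2024) treat uniform errors in growing dimension, and rates near $s/n$ occur in noiseless one-bit sensing (Jacques et al.\ 2013). In those problems the boundary identifies the parameter. In our general class it does not: two different coefficient vectors can share one covariate law. Kontonis, Tzamos, and Zampetakis (2019) and Lee, Mehrotra, and Zampetakis (2024) estimate a Gaussian law under an unknown truncation of limited complexity. We place no limit on that complexity and do not estimate the law. The plan of shortening a list with unlabeled data and then validating follows Balcan and Blum (2010). The main new ingredient is the bound on the number of edges in Lemma 1.

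Section 2 defines the estimator and Section 3 gives the minimax rates. Section 4 treats computation, Section 5 discusses limitations, and the Appendix contains the proofs.

\section{Methodology}

\subsection{Model and Pseudoscore}

Failure and censoring are independent given $Z$, and follow-up ends at time 1. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X\le1$ is the time under observation and $\Delta$ indicates failure. Put $N_i(t)=I(X_i\le t,\Delta_i=1)$, $Y_i(t)=I(X_i\ge t)$, and $M_i(t)=N_i(t)-\int_0^tY_i(v)\lambda(v\,|\,Z_i)\,dv$. Write $\Pn$ for the average over the sample in use and $\bar Z(t)$ for the mean covariate of its subjects at risk. The pseudoscore loss is $L(\beta)=\beta^TV\beta/2-b^T\beta$, where
\[
V=\Pn\int_0^1Y(t)\{Z-\bar Z(t)\}^{\otimes2}\,dt,\qquad b=\Pn\int_0^1\{Z-\bar Z(t)\}\,dN(t).
\]
With $U=b-V\beta_0=\Pn\int_0^1\{Z-\bar Z(t)\}\,dM(t)$, we have
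\begin{equation}\label{eq:basic}
L(\beta_0+\delta)-L(\beta_0)=\tfrac12\delta^TV\delta-\delta^TU.
\end{equation}
Let $A$ be the support of $\beta_0$ and $d=\min_{j\in A}|\beta_{0j}|/2$. The oracle estimator $\widehat\beta^{\,o}$ minimizes $L$ over vectors supported on $A$. Throughout, we assume that $n$ is even and that
\[
s\ge2,\qquad p\ge n,\qquad \rho_n=s\log(ep/s)/n\to0.
\]

\subsection{Estimation From a List of Edges}

Split the sample into halves. Let $q=C_0\rho_n$, with the absolute constant $C_0$ of Lemma \ref{lem:vc}, and let $k=\lceil21qn/2\rceil$. For an $s$-sparse unit vector $w$, let $R(w)$ be the difference between the $k$th smallest and the smallest value of $w^TZ_i$ in the first half. A small $R(w)$ means that subjects accumulate against a hyperplane with normal $w$.

A set is \emph{$\theta$-separated} if its points are at Euclidean distance at least $\theta$ from one another. The constants $K,B_1,B_2$ below are those of Section 3.

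\begin{alg}\mbox{}
\begin{compactenum}
\item On the first half, let $\widetilde\beta$ minimize $L$ over $s$-sparse vectors, and put $\widetilde w=\widetilde\beta/\|\widetilde\beta\|_2$.
\item Form one of the following lists $\cW$ of $s$-sparse unit vectors.

\emph{Sharp list.} With $u_1=50Kq$, take a maximal $B_1u_1$-separated subset of $\{w\colon R(w)\le u_1,\ \|w-\widetilde w\|_2\le1/2\}$.

\emph{Adaptive list.} For each $u=2^jq\le2$, $j\ge0$, take a maximal $B_2u(\log n)^{3/2}$-separated subset of $\{w\colon R(w)\le u\}$. Pool these sets and add $\widetilde w$.
\item On the second half, let $\widehat\beta$ minimize $L$ over $\{tw\colon t\in\mathbb{R},\ w\in\cW\}$.
\end{compactenum}
Choices are made by a fixed rule. If a step is undefined, set $\widehat\beta=0$.
\end{alg}

\section{Theoretical Properties}

Fix $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$, and assertions hold for all large $n$.

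\begin{con}
The vector $\beta_0$ is $s$-sparse, $1/K\le\|\beta_0\|_2\le K$, and $P\{Y(1)=1\}\ge1/K$.
\end{con}

\begin{con}
The law of $Z$ is at most $K\mu$, where $\mu$ is the convolution of $N(0,I_p/K)$ with some probability measure. For some $m\in\mathbb{R}^p$ and all $v$, $\int e^{v^T(z-m)}\,d\mu(z)\le e^{K\|v\|_2^2/2}$.
\end{con}

\begin{con}
Let $w_0=\beta_0/\|\beta_0\|_2$ and let $b_0$ be the essential infimum of $w_0^TZ$. Then $P(w_0^TZ\le b_0+u)\ge u^\alpha/K$ for $0<u\le1$.
\end{con}

Let $\cP_\alpha$ be the class of models \eqref{eq:model} that satisfy Conditions 1--3. These classes increase with $\alpha$.

Condition 2 says that subjects are drawn from a population $\mu$ by a possibly randomized rule that accepts at least a fraction $1/K$. Neither the population nor the rule is known. Every normal population with covariance eigenvalues in $[1/K,K]$ qualifies. One- and two-dimensional orthogonal projections of $Z$ have bounded densities, so only $\alpha\ge1$ is possible.

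In Condition 3, finiteness of $b_0$ follows from the model, whereas the exponent is an assumption. The hazard need not vanish at the endpoint. The truncated normal design has $\alpha=1$.

Call a unit vector $w$ a \emph{$(u,q)$-edge} if, for some $b\in\mathbb{R}$,
\[
P(w^TZ<b)\le q\qquad\text{and}\qquad P(b\le w^TZ\le b+u)\ge10q.
\]
The following lemma is the reason that the lists are short.

\begin{lem}[Number of edges]\label{lem:edges}
Under Condition 2, there are constants $N_0,B_1,B_2,q_0>0$, depending only on $K$, such that the following statements hold for $0<q\le q_0$.
\begin{compactenum}[(a)]
\item If $u=50Kq$, every family of $(u,q)$-edges with pairwise distances in $[B_1u,1]$ has fewer than $N_0$ members.
\item For any $u>0$, every $B_2u\{\log(1/q)\}^{3/2}$-separated family of $(u,q)$-edges has fewer than $q^{-3}$ members.
\end{compactenum}
\end{lem}

\subsection{Sharp Edges}

\begin{thm}[Minimax rate for $\alpha=1$]\label{thm:sharp}\mbox{}
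\begin{compactenum}[(a)]
\item (Upper bound) With the sharp list, for $1\le x\le\log n$,
\[
\sup_{\cP_1}P\bigl\{\|\widehat\beta-\beta_0\|_2>C(\sqrt{x/n}+\rho_n)\bigr\}\le Ce^{-x}.
\]
\item (Lower bound) Every estimator has error at least $c(n^{-1/2}+\rho_n)$ with probability at least $1/4$ under some model in $\cP_1$.
\item (Selection) If $n^{-1/2}+\rho_n\ll t_n\le d$, then $\{j\colon|\widehat\beta_j|>t_n\}=A$ with probability tending to one, uniformly over $\cP_1$. Conversely, every selector fails with probability at least $1/4$ under some model in $\cP_1$ with $d\ge n^{-1/2}/8$.
\end{compactenum}
\end{thm}

When $s\log p=O(\sqrt n)$, both the estimation error and the selection threshold are thus of order $n^{-1/2}$. The oracle does not achieve this.

\begin{prop}[Error of the oracle]\label{prop:oracle}
Let $\|\beta_0\|_2=1$, $|A|=s\to\infty$, and $\lambda_0=1$. Let $Z$ be $N(0,I_p)$ conditioned on $\beta_0^TZ>-1$, with censoring only at time 1. Then $P(\|\widehat\beta^{\,o}-\beta_0\|_2\ge c\sqrt{s/n})\to1$.
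\end{prop}

In this model, an estimator that does not know $A$ improves on the oracle by a factor of order $\sqrt s$ whenever $s\log p=O(\sqrt n)$. The factor can be as large as $n^{1/4}/\sqrt{\log p}$.

\subsection{Soft Edges}

\begin{thm}[Minimax rate for general $\alpha$]\label{thm:soft}
Let $\alpha\ge1$.
\begin{compactenum}[(a)]
\item (Upper bound) With the adaptive list, which does not use $\alpha$, under every model in $\cP_\alpha$,
\[
\|\widehat\beta-\beta_0\|_2\le C\Bigl[\sqrt{(\log n)/n}+\min\bigl\{\rho_n^{1/\alpha}(\log n)^{3/2},\ \rho_n^{1/2}\bigr\}\Bigr]
\]
with probability at least $1-C/n$.
\item (Lower bound) Every estimator has error at least $c\{n^{-1/2}+\rho_n^{1/\min(\alpha,2)}\}$ with probability at least $1/4$ under some model in $\cP_\alpha$.
\end{compactenum}
\end{thm}

Since $\log n\le n\rho_n$, the upper bound never exceeds $C\rho_n^{1/2}$, and the two bounds agree for $\alpha\ge2$. Suppose that $p$ is polynomial in $n$ and $s\asymp n^\gamma$ with $0<\gamma<1$. Then the minimax rate is of smaller order than $\sqrt{s/n}$ if and only if $\alpha<2$.

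\section{Implementation}

The edge list estimator searches over supports. We now ask when this search can be avoided.

\subsection{Linear Programming for the Truncated Normal Design}

Let $\cG$ be the class of models satisfying Condition 1 in which $Z$ is $N(0,\Sigma)$ conditioned on $\beta_0^TZ>-1$. The matrix $\Sigma$ is unknown, with eigenvalues in $[1/K,K]$. Let $\cG'$ be the subclass in which each row of $\Sigma^{-1}$ has $L_1$-norm at most $K$. The autoregressive covariances used by Lin and Lv satisfy both requirements for a suitable $K$. For a small constant $c_1$, consider the linear program
\begin{equation}\label{eq:lp}
\text{maximize}\quad\beta^T\Pn Z-\frac{c_1}{\sqrt s}\|\beta\|_1\quad\text{subject to}\quad1+\beta^TZ_i\ge0\ \text{ for all }i.
\end{equation}

For selection, put $\ve=C_1s(\log p)/n$ and $\lambda'=C_2\sqrt{\ve(\log p)/n}$. Solve \eqref{eq:lp} on the first half of the sample, and keep the $s$ entries of largest modulus to obtain $\check\beta$. Select every $j$ with $|\check\beta_j|>\ve$. For each remaining $j$, let $\gamma$ be $\check\beta$ with its $j$th entry set to zero, and let $H=I(\gamma^TZ<-1+2K^2\ve)$. On the second half, compute the Dantzig selector (Cand\`es and Tao 2007)
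\[
\widehat\theta\in\arg\min\bigl\{\|\theta\|_1\colon\|\Pn Z(H-Z^T\theta)\|_\infty\le\lambda'\bigr\},
\]
and select $j$ if $|\widehat\theta_j|>C_3\lambda'$. Call the selected set $\widehat A$.

\begin{thm}[Truncated normal design]\label{thm:lp}
For suitable $c_1,C_1,C_2,C_3$ depending only on $K$, the following statements hold.
\begin{compactenum}[(a)]
\item (Estimation) Let $s\log p=o(n)$. With probability tending to one uniformly over $\cG$, \eqref{eq:lp} has a solution, and every solution is within $Cs(\log p)/n$ of $\beta_0$. Every estimator has error at least $c\rho_n$ with probability at least $1/2$ under some model in $\cG'$.
\item (Selection) Let $s^2\log p=o(n)$. Then $P(\widehat A=A)\to1$ uniformly over the models in $\cG'$ with $d\ge C\sqrt s\,(\log p)/n$. Every selector fails with probability at least $1/2$ under some model in $\cG'$ with $d\ge c\sqrt s\,(\log p)/n$.
\end{compactenum}
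\end{thm}

In this design, the signal requirement $\sqrt{(\log p)/n}$ can therefore be lowered by the factor $\sqrt{s(\log p)/n}$, and no further. The procedures use only the covariates. The lower bounds allow the survival times to be used as well.

\subsection{A Limit for Statistical Query Algorithms}

A statistical query algorithm with sample size $n$ adaptively submits functions $\phi(X,\Delta,Z)\in[0,1]$. If $\pi=E\phi$, any number within $\max[1/n,\{\pi(1-\pi)/n\}^{1/2}]$ of $\pi$ is an admissible answer. This is the VSTAT$(n)$ model of Feldman et al.\ (2017).

\begin{thm}[Statistical query lower bound]\label{thm:sq}
Fix an integer $a\ge2$, and suppose that $n\le s^a$ and $p\ge2s^2$. There are $K_a,c_a>0$ such that the following holds for $K\ge K_a$ and large $n$. For every statistical query algorithm making at most $p^a$ queries, there are a model in $\cP_1$ and admissible answers under which its error is at least $c_a\sqrt{s/n}$ with probability at least $1/2$.
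\end{thm}

For instance, let $s\asymp n^{1/3}$ and $p=n$. The minimax error over $\cP_1$ is of order $n^{-1/2}$, while these algorithms incur at least the oracle's order $n^{-1/3}$. The proof applies the moment-matching method of Diakonikolas, Kane, and Stewart (2017) near the edge. Diakonikolas et al.\ (2024) used that method to study estimation of the mean of a truncated Gaussian.

\section{Discussion}

The oracle property describes what can be done with the pseudoscore. Our results show that it can be far from what can be done with the data, and they measure the gap through the edge exponent. They also show that the truncated normal benchmark reveals its coefficients through the covariates alone, which matters when methods that enforce nonnegative hazards are compared on it.

Nonnegativity forces an endpoint, but it does not force $\alpha<2$. Whether a given cohort has such an edge is an empirical question. Survival times enter our upper bounds only through Lemma \ref{lem:score}; the gain itself comes from the design. Our procedures use $s$ and $K$, and we do not treat time-dependent covariates. The logarithmic gap for $1<\alpha<2$ remains open, and Theorem \ref{thm:sq} concerns only the statistical query model.

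\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section{Proofs}

We begin with two concentration lemmas. In both, $\Pn$ refers to either half of the sample.

\subsection{Concentration Inequalities}

\begin{lem}[Sparse slabs]\label{lem:vc}
There is an absolute constant $C_0\ge2$ such that, with $q=C_0\rho_n$ and with probability at least $1-1/n$,
\[
P(B)\le2\Pn(B)+q\qquad\text{and}\qquad\Pn(B)\le2P(B)+q
\]
for all $B=\{z\colon v^Tz\in J\}$ with $v$ a $2s$-sparse vector and $J$ an interval.
\end{lem}

\begin{proof}
By Sauer's lemma, these sets pick out at most $S=\binom p{2s}\{en/(2s+1)\}^{4s+2}$ subsets of any $n$ points. Since $p\ge n$, we have $\log(8nS)\le C'n\rho_n$ with $C'$ absolute. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) give, with probability at least $1-1/n$ and for all $B$,
\[
P(B)-\Pn(B)\le\eta\sqrt{P(B)},\qquad\Pn(B)-P(B)\le\eta\sqrt{\Pn(B)},
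\]
where $\eta^2=8\log(8nS)/n$. Now use $\eta\sqrt y\le(y+\eta^2)/2$.
\end{proof}

\begin{lem}[Pseudoscore fits]\label{lem:score}
Assume Conditions 1 and 2.
\begin{compactenum}[(a)]
\item With probability at least $1-C/n$, $\|\widetilde\beta-\beta_0\|_2\le C\rho_n^{1/2}$.
\item Let $\cW$ be a fixed nonempty set of at most $n^4$ unit vectors, each $s$-sparse, and let $1\le x\le\log n$. With probability at least $1-Ce^{-x}$, Step 3 gives
\[
\|\widehat\beta-\beta_0\|_2\le C\min_{w\in\cW}\|w-w_0\|_2+C\sqrt{(x+\log|\cW|)/n}.
\]
\end{compactenum}
\end{lem}

\begin{proof}
The loss is invariant under translation of $Z$, so take $m=0$. The cumulative hazard at time 1 is $\Lambda(Z)=\Lambda_0+\beta_0^TZ\ge0$ for a constant $\Lambda_0$. Since $1/K\le Ee^{-\Lambda(Z)}\le Ce^{-\Lambda_0}$, we have $\Lambda_0\le C$. Thus $\Lambda(Z)$ is sub-Gaussian, and so is $M(1)$, because $|M(1)|\le1+\Lambda(Z)$. Also, $\Pn Y(1)\ge1/(2K)$ except with probability $e^{-cn}$.

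On this event and that of Lemma \ref{lem:vc}, every $2s$-sparse unit vector $v$ satisfies
\begin{equation}\label{eq:re}
v^TVv\ge\min_y\Pn Y(1)(v^TZ-y)^2\ge\eta^2\{1/(2K)-C\eta-q\}\ge c.
\end{equation}
Here $\eta$ is a small constant, and we used the bounded density of $v^TZ$.

Next fix a unit vector $v$, and put $\xi=v^TZ$ and $\bar\xi(t)=v^T\bar Z(t)$. Then
\[
v^TU=\Pn\xi M(1)-\int_0^1\bar\xi(t)\,d\Pn M(t).
\]
The first term is an average of centered subexponential variables. Except with probability $Ce^{-cn}$, we have $\Pn\Lambda(Z)\le C$ and $\sup_t|\bar\xi(t)|\le\{\Pn\xi^2/\Pn Y(1)\}^{1/2}\le C$. Clip the predictable process $\bar\xi$ at this constant. The second term then becomes a martingale with jumps at most $C/n$, whose predictable variation is at most $C/n$ on the same event. Bernstein's inequalities for sums and for martingales (van de Geer 1995, Lemma 2.1) yield
\begin{equation}\label{eq:score}
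P(|v^TU|>C\sqrt{y/n})\le Ce^{-y},\qquad1\le y\le cn.
\end{equation}

For (a), apply \eqref{eq:score} to $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $2s$. These have at most $\binom p{2s}5^{2s}$ points in total. We obtain $|v^TU|\le C\rho_n^{1/2}$ for all $2s$-sparse unit $v$. The claim follows from $L(\widetilde\beta)\le L(\beta_0)$, \eqref{eq:basic}, and \eqref{eq:re}.

For (b), apply \eqref{eq:score} to an orthonormal basis of each space $\operatorname{span}(w,\beta_0)$, $w\in\cW$. Then $|\delta^TU|\le r\|\delta\|_2$ on all these spaces, where $r=C\sqrt{(x+\log|\cW|)/n}$. Let $w\in\cW$ be closest to $w_0$, and put $\delta_*=\|\beta_0\|_2(w-w_0)$. Except with probability $Ce^{-cn}$, $\delta_*^TV\delta_*\le\Pn(\delta_*^TZ)^2\le C\|\delta_*\|_2^2$. For $\delta=\widehat\beta-\beta_0$, the inequality $L(\widehat\beta)\le L(\beta_0+\delta_*)$ now gives
\[
c\|\delta\|_2^2\le r\|\delta\|_2+r\|\delta_*\|_2+C\|\delta_*\|_2^2,
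\]
which implies (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:edges}}

Let $w_1,\dots,w_N$ be edges with offsets $b_1,\dots,b_N$, and put $h_j=w_j^TZ-b_j$.

\emph{Part (a).} We bound the surface measure of a polyhedron, in the spirit of Ball (1993). Let $E_j=\{0\le h_j\le u\}$ and $h=\min_jh_j$. Since $w_j^Tw_1\ge1/2$, the function $h$ increases at rate at least $1/2$ along every line parallel to $w_1$. Such a line therefore meets $\{0\le h\le u\}$ in a set of length at most $2u$. Integrating over the Gaussian component of $\mu$ in direction $w_1$ gives $P(0\le h\le u)\le C_*u$, where $C_*$ does not depend on $N$.

The projection of $E_j\cap E_l$ onto $\operatorname{span}(w_j,w_l)$ is a parallelogram of area at most $2u^2/\|w_j-w_l\|_2$. After enlarging $C_*$, we have $P(E_j\cap E_l)\le C_*u/B_1$. Finally, $\bigcup_jE_j\subset\{h\le u\}$ and $P(h<0)\le Nq$. Bonferroni's inequality gives
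\[
10Nq-N^2C_*u/B_1\le Nq+C_*u.
\]
Take $N_0=\lceil50KC_*\rceil$ and $B_1=N_0^2$. For $N=N_0$ the display implies $9N_0q\le2C_*u\le2N_0q$, which is impossible.

\emph{Part (b).} Put $\ell=\log(1/q)$ and $\theta=B_2u\ell^{3/2}$, and suppose that $N\ge q^{-3}$. Let $\xi=h_J$, where $J$ is uniform on $\{1,\dots,N\}$ and independent of $Z$. Then $P(\xi<0)\le q$ and $P(0\le\xi\le u)\ge10q$. We show that the law of $\xi$ is too smooth for this. A second moment calculation of the kind used by Diaconis and Freedman (1984) gives
\begin{equation}\label{eq:cf}
|Ee^{i\omega\xi}|^2\le K\int\Bigl|\frac1N\sum_je^{i\omega h_j}\Bigr|^2d\mu\le K\bigl\{N^{-1}+e^{-\omega^2\theta^2/(2K)}\bigr\}.
\end{equation}

Let $g$ be the trapezoid that equals 1 on $[-2u,-u]$ and vanishes outside $(-3u,0)$. Its Fourier transform $\widehat g$ has an $L_1$-norm that does not depend on $u$. The function
\[
F(x)=Eg(\xi-x)=\frac1{2\pi}\int\widehat g(\omega)Ee^{i\omega(\xi-x)}\,d\omega
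\]
satisfies $0\le F(x)\le q$ for $x\le0$, and $F(2u)\ge10q$.

Let $F_1$ be the same integral over $|\omega|\le\Omega=\sqrt{8K\ell}/\theta$. By \eqref{eq:cf}, $\|F-F_1\|_\infty\le Cq^{3/2}\le q/2$. Moreover, $\|F_1^{(j)}\|_\infty\le C\Omega^j$ for every $j$. Put $D=\lceil2\ell\rceil$ and $r=D/(e^2\Omega)$. On $[-r,r]$, the Taylor polynomial $Q$ of $F_1$ at zero of degree $D-1$ has error at most
\[
C(\Omega r)^D/D!\le Ce^{-D}\le q/2.
\]
We have $D^2u/r=e^2D\Omega u\le C/B_2$, so $2u\le r$ for large $B_2$. Hence $|Q|\le2q$ on $[-r,0]$ and $Q(2u)\ge9q$. On the other hand, the extremal growth property of the Chebyshev polynomial $T_D$ gives
\[
|Q(2u)|\le2q\,T_D(1+4u/r)\le2q\cosh\bigl(D\sqrt{8u/r}\bigr)\le4q
\]
for large $B_2$. This is a contradiction.\qed

\subsection{Proof of Theorems \ref{thm:sharp} and \ref{thm:soft}}\label{sec:minimax}

\emph{Upper bounds.} Work on the events of Lemmas \ref{lem:vc} and \ref{lem:score}(a) for the first half. If $R(w)\le u$, take $b=\min_iw^TZ_i$. Lemma \ref{lem:vc} gives $P(w^TZ<b)\le q$ and $P(b\le w^TZ\le b+u)\ge(21q-q)/2$. Thus $w$ is a $(u,q)$-edge. By Lemma \ref{lem:edges} and $q\ge1/n$, the sharp list has fewer than $N_0$ members and the adaptive list has at most $n^4$.

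Let $u_*=(50Kq)^{1/\alpha}\in[q,1]$. By Condition 3 and Lemma \ref{lem:vc},
\[
\Pn(b_0\le w_0^TZ\le b_0+u_*)\ge49q/2\ge2k/n.
\]
Hence $R(w_0)\le u_*$. Also, $\|\widetilde w-w_0\|_2\le C\rho_n^{1/2}\le1/2$. By maximality, the sharp list has a point within $C\rho_n$ of $w_0$ when $\alpha=1$. For any $\alpha$, the adaptive list has a point within $2B_2u_*(\log n)^{3/2}$ of $w_0$, and it contains $\widetilde w$.

Apply Lemma \ref{lem:score}(b) conditionally on the first half. This proves part (a) of both theorems, and the first assertion of Theorem \ref{thm:sharp}(c) follows.

\emph{The term $n^{-1/2}$.} In all the constructions below, $\mu=N(0,I_p)$ and censoring occurs only at time 1. The Kullback--Leibler divergence between the outcome laws for constant hazards $\lambda$ and $\lambda_*$ is then at most
\begin{equation}\label{eq:kl}
\lambda\log(\lambda/\lambda_*)-\lambda+\lambda_*\le(\lambda-\lambda_*)^2/\lambda_*.
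\end{equation}
Let $\delta=1/(4\sqrt n)$ and condition $\mu$ on $\{Z_1\ge-1,\ Z_1+\delta Z_2\ge-1\}$, a set of measure at least $1/4$. Take $\lambda_0=2$, and let $\beta_0$ be $e_1$ or $e_1+\delta e_2$. Both models lie in $\cP_1$; to check Condition 3, restrict $Z_2$ to $[0,1]$ for the first and to $[-1,0]$ for the second.

The covariate laws coincide and both hazards are at least 1. By \eqref{eq:kl}, the divergence between the samples is at most $4n\delta^2=1/4$, so their total variation distance is below $1/2$. Every test between them therefore errs with probability at least $1/4$ under one of them. This gives the term $n^{-1/2}$ in both theorems and completes the proof of Theorem \ref{thm:sharp}(c).

\emph{The term involving $\rho_n$.} Since the classes are nested, we may assume that $1\le\alpha\le2$. By Massart (2007, Lemma 4.10), there is a $2^{-1/2}$-separated set $\mathcal V$ with $\log|\mathcal V|\ge cn\rho_n$ whose members have $s-1$ entries equal to $(s-1)^{-1/2}$ and all other entries, including the first, equal to zero. For $v\in\mathcal V$ and $0<\ve\le1/2$, put
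\begin{equation}\label{eq:family}
\beta_v=\sqrt{1-\ve^2}\,e_1+\ve v,\qquad x=1+\sqrt{1-\ve^2}\,Z_1,\qquad y=v^TZ.
\end{equation}
Then $h=1+\beta_v^TZ=x+\ve y$. Let $Z$ have $\mu$-density
\[
g(x)I(h\ge0)/\pi,\qquad g(x)=\min(1,|x|+\ve)^{\alpha-1}.
\]
The normalizer $\pi$ is at least $1/4$ and does not depend on $v$. Take $\lambda_0=1$ if $\alpha=1$, and $\lambda_0=2$ otherwise. On $\{0\le h\le1,\ -1\le y\le0\}$, we have $g(x)\ge h^{\alpha-1}$, and the density of $(h,y)$ under $\mu$ is bounded below. Hence Condition 3 holds, and the resulting model $P_v$ belongs to $\cP_\alpha$.

Define a reference law $Q$ with covariate density $g(x)\Phi(x/\ve)/\pi$ and hazard $\lambda_0-1+|x|+\ve$, where $\Phi$ is the normal distribution function. It does not depend on $v$. The covariates contribute
\[
\pi^{-1}\int g(x)\Phi(x/\ve)\log\frac1{\Phi(x/\ve)}\,d\mu\le C\ve^\alpha\int_{\mathbb R}(1+|z|)\Phi(z)\log\frac1{\Phi(z)}\,dz\le C\ve^\alpha
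\]
to $\mathrm{KL}(P_v,Q)$. On $\{h\ge0\}$ the two hazards differ by at most $\ve(1+|y|)$. By \eqref{eq:kl}, the outcomes contribute at most $C\ve$ if $\lambda_0=1$, and at most $C\ve^2$ if $\lambda_0=2$. In either case, $\mathrm{KL}(P_v,Q)\le C\ve^\alpha$.

Take $\ve=c\rho_n^{1/\alpha}$ with $c$ small. By Fano's inequality, every rule misidentifies some $v$ with probability at least $1/2$. The vectors $\beta_v$ are $\ve/\sqrt2$-separated, so part (b) of both theorems follows.\qed

\subsection{Proof of Proposition \ref{prop:oracle}}

Write $U=n^{-1}\sum_iZ_i\widetilde M_i$, where
\[
\widetilde M_i=M_i(1)-\int_0^{X_i}\frac{d\Pn M(t)}{\Pn Y(t)}.
\]
The integral, as a process in its upper limit, is a martingale with predictable variation $O_p(1/n)$. It is uniformly $o_p(1)$ by Lenglart's inequality, so $\Pn\widetilde M^2\to P(\Delta=1)>0$ in probability.

The $\widetilde M_i$ are independent of the components of the $Z_i$ orthogonal to $\beta_0$, and those components are standard normal. Projecting $U_A$ orthogonally to $\beta_{0A}$ gives $\|U_A\|_2^2\ge n^{-1}\chi^2_{s-1}\Pn\widetilde M^2$. Since $Z_A$ is sub-Gaussian and $s=o(n)$, we also have $\|V_{AA}\|_2\le\|\Pn Z_AZ_A^T\|_2\le C$ with probability tending to one. The equation $V_{AA}(\widehat\beta^{\,o}_A-\beta_{0A})=U_A$ proves the claim.\qed

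\subsection{Proof of Theorem \ref{thm:lp}}

For $\alpha=1$, the models $P_v$ of Section \ref{sec:minimax} lie in $\cG'$. They have distinct supports and $d=c\rho_n/(2\sqrt{s-1})$. If $s^2\log p=o(n)$, then $s\le\sqrt p$ and $\rho_n\asymp s(\log p)/n$. This proves both lower bounds.

For the upper bounds, let $\sigma^2=\beta_0^T\Sigma\beta_0$ and $\zeta=\beta_0^TZ$. Then $Z=\zeta\Sigma\beta_0/\sigma^2+G$, where $G$ is centered normal and independent of $\zeta$. The density $f$ of $\zeta$ is bounded above, and it is bounded below on $(-1,0)$. Both $E\zeta$ and $E\zeta^2$ lie in $[c,C]$. For $\delta\in\mathbb R^p$, put $t=\delta^T\Sigma\beta_0/\sigma^2$ and $\nu(\delta)^2=\operatorname{var}(\delta^TG)$. Then
\begin{equation}\label{eq:decomp}
\delta^TZ=t\zeta+\delta^TG,\qquad|t|\le K^2\|\delta\|_2,\qquad\|\delta\|_2\le C\{|t|+\nu(\delta)\}.
\end{equation}

\emph{Part (a).} Let $u=Bs(\log p)/n$, $I=\{i\colon\zeta_i\le-1+u\}$, $\eta=\sqrt{(\log p)/|I|}$, and $\lambda=c_1/\sqrt s$. The constants $C,C'$ in this part do not depend on $B$ or $c_1$. Write $\mathbb P_I$ for the average over $I$. With probability tending to one, we have $\eta\le C/\sqrt{Bs}$, $\Pn\zeta\in[c,C]$, $\|\Pn G\|_\infty+\|\mathbb P_IG\|_\infty\le C\eta$, and
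\begin{equation}\label{eq:neg}
\sup_{\|v\|_2=1,\ \|v\|_1\le5\sqrt s}\bigl|\mathbb P_I(v^TG)_--\nu(v)/\sqrt{2\pi}\bigr|\le C\sqrt s\,\eta.
\end{equation}
To see \eqref{eq:neg}, condition on the $\zeta_i$. Symmetrization and contraction bound the expected supremum by $C\sqrt s\,\eta$. The supremum is a $C|I|^{-1/2}$-Lipschitz function of standard normal variables, so Gaussian concentration applies.

The vector $\beta_0$ is feasible. Let $\beta_0+\delta$ be any feasible vector whose objective value is at least that of $\beta_0$. Then
\begin{gather}
\delta^TG_i\ge t|\zeta_i|-u\quad\text{for }i\in I,\label{eq:feas}\\
t\,\Pn\zeta+\delta^T\Pn G\ge\lambda(\|\delta\|_1-2\sqrt s\,\|\delta\|_2).\label{eq:obj}
\end{gather}
Since $1/2\le|\zeta_i|\le1$ on $I$, averaging \eqref{eq:feas} gives $t\le2u+C\eta\|\delta\|_1$. Substitution in \eqref{eq:obj} yields
\[
\lambda\|\delta\|_1\le2c_1\|\delta\|_2+Cu+C\eta\|\delta\|_1
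\]
for some $C\ge1$. Given $c_1$, choose $B$ so large that $C\eta\le\lambda/2$.

Suppose that $\|\delta\|_2>2Cu/c_1$. Then $\|\delta\|_1\le5\sqrt s\,\|\delta\|_2$. The upper bound on $t$ and \eqref{eq:obj} give $|t|\le C'c_1\|\delta\|_2$. By \eqref{eq:feas}, $(\delta^TG_i)_-\le u+|t|$ on $I$, so \eqref{eq:neg} gives $\nu(\delta)\le C'c_1\|\delta\|_2$. For small $c_1$, these bounds contradict \eqref{eq:decomp}. Thus $\|\delta\|_2\le2Cu/c_1$. In particular, the maximum is attained.

\emph{Part (b).} Keeping the $s$ largest entries at most doubles the error. We may therefore condition on a first half for which $\|\check\beta-\beta_0\|_2\le\ve$. Every $j$ with $|\check\beta_j|>\ve$ is then active. Fix any other $j$, so that $|\beta_{0j}|\le2\ve$. Put $\delta=\gamma-\beta_0$, which satisfies $\|\delta\|_2\le2\ve$ and $\delta_j=-\beta_{0j}$. Write $\delta^TG=\nu W$ with $W$ standard normal, and let $\kappa=2K^2\ve\ge|t|$. Then
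\begin{equation}\label{eq:H}
H=I\{(1+t)(1+\zeta)<\kappa+t-\nu W\}.
\end{equation}
In particular, $H=1$ implies $0<1+\zeta\le C\ve(1+|W|)$. Integrating first over $\zeta$ gives
\begin{equation}\label{eq:mom}
EH\le C\ve,\qquad E|Z_l|^rH\le\ve C^rr!\quad(r\ge2,\ 1\le l\le p).
\end{equation}

Let $\Gamma=EZZ^T$ and $\theta=\Gamma^{-1}E(ZH)$. The eigenvalues of $\Gamma$ lie in $[c,C]$, and
\[
\Gamma^{-1}=\Sigma^{-1}+(1/E\zeta^2-1/\sigma^2)\beta_0\beta_0^T.
\]
The $j$th row of $\Gamma^{-1}$ thus has $L_1$-norm at most $K+C\ve\sqrt s\le C$.

Suppose that $\nu>0$. Conditioning on $\zeta$ gives $E(GH)=-\psi\Sigma(\delta-t\beta_0)$, where $\psi$ is the density of $\gamma^TZ$ at $-1+\kappa$. By \eqref{eq:H},
\[
(1+t)\psi=Ef\Bigl(-1+\frac{\kappa+t-\nu W}{1+t}\Bigr)\ge c,
\]
as one sees by restricting $W$ to $(-1,0)$. It follows that
\[
\theta=\frac{E\zeta H}{E\zeta^2}\beta_0-\psi(\delta-t\beta_0),\qquad\theta_j=\Bigl\{\frac{E\zeta H}{E\zeta^2}+(1+t)\psi\Bigr\}\beta_{0j}.
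\]
The factor in braces is at least $c/2$, because $|E\zeta H|\le C\sqrt\ve\to0$. If instead $\nu=0$, then $\gamma=(1+t)\beta_0$, so $\beta_{0j}=0$ and $\theta$ is a multiple of $\beta_0$. In both cases $\theta$ is $2s$-sparse, $\theta_j=0$ if $j\notin A$, and $|\theta_j|\ge cd$ if $j\in A$.

We have $\theta^T\Gamma\theta\le EH$, so $\|\theta\|_2\le C\sqrt\ve$. By \eqref{eq:mom}, Bernstein's inequality, and a union bound over $j$ and $l$, each $\theta$ is feasible for its Dantzig program with probability tending to one, provided that $C_2$ is large. With probability tending to one, the entries of $\Pn ZZ^T-\Gamma$ are also at most $C\sqrt{(\log p)/n}$ in modulus.

Put $z=\widehat\theta-\theta$. Since $\|\widehat\theta\|_1\le\|\theta\|_1$, we have $\|z\|_1^2\le8s\|z\|_2^2\le Cs\|z\|_1\|\Gamma z\|_\infty$. Therefore
\[
\|\Gamma z\|_\infty\le2\lambda'+C\sqrt{(\log p)/n}\,\|z\|_1\le2\lambda'+o(1)\|\Gamma z\|_\infty.
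\]
The bound on the $j$th row of $\Gamma^{-1}$ now gives $|z_j|\le C_3\lambda'$. Since $\lambda'\asymp\sqrt s\,(\log p)/n$, every decision is correct under the stated condition on $d$.\qed

\subsection{Proof of Theorem \ref{thm:sq}}

Constants in this proof depend only on $a$. Choose a prime $r$ between $(p-1)/\{2(s-1)\}$ and $(p-1)/(s-1)$. Then $r\ge\sqrt{p/2}\ge s$. Consider the graphs, over $s-1$ fixed points of $\mathbb F_r$, of all polynomials of degree at most $2a+3$. Identify them with subsets of $\{2,\dots,p\}$, and let $\mathcal V$ consist of their normalized indicator vectors. Then
\[
|\mathcal V|\ge(p/2)^{a+2},\qquad0\le v^Tv'\le C/s\quad(v\ne v').
\]

For $z\ge1$, define $g_z(y)=I(y\ge-z)+I(|y|\le1)\pi_z(y)$. Here $\pi_z$ is the unique polynomial of degree at most $a$ for which $Eg_z(W)W^j=EW^j$, $0\le j\le a$, with $W$ standard normal. Its coefficients solve a fixed nonsingular linear system whose right side is $\{EW^jI(W<-z)\}_j$. Hence there is $R\ge1$ such that $|\pi_z|\le1/2$ on $[-1,1]$ for all $z\ge R$.

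Use the notation \eqref{eq:family} with $\ve=c\sqrt{s/n}$. Let $P_v$ have coefficient $\beta_v$, baseline hazard 2, censoring only at time 1, and covariate density proportional to $I(x\ge R\ve)g_{x/\ve}(y)$ with respect to $N(0,I_p)$. This density is at most 3 and vanishes where $h<0$. It is at least $1/2$ where $h\ge0$ and $-R-1\le y\le-R$. Thus $P_v\in\cP_1$ for large $K$.

The law of $(Z_1,X,\Delta)$ is the same under every $P_v$. Let $Q$ have this marginal, with $Z_2,\dots,Z_p$ standard normal and independent of it. Then
\[
L_v=\frac{dP_v}{dQ}=\frac{g_{x/\ve}(y)e(y)}{E_Wg_{x/\ve}(W)e(W)},\qquad e(y)=\Bigl(1+\frac{\ve y}{1+x}\Bigr)^{\Delta}e^{-\ve yX}.
\]
Since $|e(y)-1|\le e^{2\ve|y|}-1$, the function $L_v$ of $y$ is within $C\ve$ of $g_{x/\ve}$ in Gaussian $L_2$, uniformly in $(Z_1,X,\Delta)$. Its orthonormal Hermite coefficients $c_j$ do not depend on $v$. They satisfy $c_0=1$, $\sum_{j=1}^ac_j^2\le C\ve^2$, and $\sum_jc_j^2\le C$. Consequently $E_Q(L_v-1)^2\le C$ and, for $v\ne v'$,
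\[
0\le E_Q(L_v-1)(L_{v'}-1)=\sum_{j\ge1}(v^Tv')^jE_Qc_j^2\le\frac{C\ve^2}s+\frac C{s^{a+1}}\le\frac1{4n},
\]
provided that $c$ is small and $n$ is large.

Fix a query $\phi$, and let $S$ be the set of $v$ for which $Q\phi$ is not an admissible answer under $P_v$. For $v\in S$, put $D_v=|P_v\phi-Q\phi|$. Then
\[
\operatorname{var}_Q\phi\le Q\phi(1-Q\phi)\le P_v\phi(1-P_v\phi)+D_v\le2nD_v^2.
\]
Sum the functions $L_v-1$ over $S$ with the signs of $P_v\phi-Q\phi$, and take the inner product with $\phi-Q\phi$. The Cauchy--Schwarz inequality gives $|S|^2/(2n)\le C|S|+|S|^2/(4n)$, so $|S|\le Cn$.

Answer $Q\phi$ whenever this is admissible, and $P_v\phi$ otherwise. Fix the algorithm's random seed. All but $Cnp^a=o(|\mathcal V|)$ of the models produce the same transcript, and hence the same output. The vectors $\beta_v$ are $\ve$-separated, so this output is at distance less than $\ve/2$ from at most one of them. Averaging over $v$ and the seed proves the theorem.\qed

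\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Balcan, M.-F., and Blum, A. (2010), ``A Discriminative Model for Semi-Supervised Learning,'' \emph{Journal of the ACM}, 57, Article 19.

Ball, K. (1993), ``The Reverse Isoperimetric Problem for Gaussian Measure,'' \emph{Discrete \& Computational Geometry}, 10, 411--420.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), ``Theory of Classification: A Survey of Some Recent Advances,'' \emph{ESAIM: Probability and Statistics}, 9, 323--375.

Cand\`es, E., and Tao, T. (2007), ``The Dantzig Selector: Statistical Estimation When $p$ Is Much Larger Than $n$,'' \emph{The Annals of Statistics}, 35, 2313--2351.

Diaconis, P., and Freedman, D. (1984), ``Asymptotics of Graphical Projection Pursuit,'' \emph{The Annals of Statistics}, 12, 793--815.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2024), ``Statistical Query Lower Bounds for Learning Truncated Gaussians,'' in \emph{Proceedings of COLT}.

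Diakonikolas, I., Kane, D. M., and Stewart, A. (2017), ``Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures,'' in \emph{Proceedings of FOCS}.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017), ``Statistical Algorithms and a Lower Bound for Detecting Planted Cliques,'' \emph{Journal of the ACM}, 64, Article 8.

Ga\"iffas, S., and Guilloux, A. (2012), ``High-Dimensional Additive Hazards Models and the Lasso,'' \emph{Electronic Journal of Statistics}, 6, 522--546.

Jacques, L., Laska, J. N., Boufounos, P. T., and Baraniuk, R. G. (2013), ``Robust 1-Bit Compressive Sensing via Binary Stable Embeddings of Sparse Vectors,'' \emph{IEEE Transactions on Information Theory}, 59, 2082--2102.

Kontonis, V., Tzamos, C., and Zampetakis, M. (2019), ``Efficient Truncated Statistics With Unknown Truncation,'' in \emph{Proceedings of FOCS}.

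Lee, J. H., Mehrotra, A., and Zampetakis, M. (2024), ``Efficient Statistics With Unknown Truncation, Polynomial Time Algorithms, Beyond Gaussians,'' in \emph{Proceedings of FOCS}.

Lin, D. Y., and Ying, Z. (1994), ``Semiparametric Analysis of the Additive Risk Model,'' \emph{Biometrika}, 81, 61--71.

Lin, W., and Lv, J. (2013), ``High-Dimensional Sparse Additive Hazards Regression,'' \emph{Journal of the American Statistical Association}, 108, 247--264; arXiv:1212.6232.

Lu, C., Goeman, J., and Putter, H. (2020), ``Maximum Likelihood Estimation in the Additive Hazards Model,'' arXiv:2004.06156.

Massart, P. (2007), \emph{Concentration Inequalities and Model Selection}, Berlin: Springer.

Smith, R. L. (1994), ``Nonregular Regression,'' \emph{Biometrika}, 81, 173--183.

van de Geer, S. (1995), ``Exponential Inequalities for Martingales, With Application to Maximum Likelihood Estimation for Counting Processes,'' \emph{The Annals of Statistics}, 23, 1779--1801.

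Yi, Y., and Neykov, M. (2024), ``Non-Asymptotic Bounds for the $\ell_\infty$ Estimator in Linear Regression With Uniform Noise,'' \emph{Bernoulli}, 30, 534--553.

Zhang, H., Sun, L., Zhou, Y., and Huang, J. (2017), ``Oracle Inequalities and Selection Consistency for Weighted Lasso in High-Dimensional Additive Hazards Model,'' \emph{Statistica Sinica}, 27, 1903--1920.

Zheng, Z., Zhang, J., and Li, Y. (2022), ``$L_0$-Regularized Learning for High-Dimensional Additive Hazards Regression,'' \emph{INFORMS Journal on Computing}, doi:10.1287/ijoc.2022.1208.

\endgroup
\end{document}
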